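\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tn}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\oE}{\mathbf{1}_{\mathcal{E}}}

\title{Asynchronous Stochastic Optimization without Atomic Writes:\\
Tight Bounds for Hogwild!\ and Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lock-free stochastic gradient methods are often run with plain loads and stores, so threads can overwrite each other's updates. Their theory assumes either atomic additions or overwriting that is independent of the data. In this paper we drop both assumptions and determine the cost. For a convex finite sum with $n$ terms, condition number $\kappa$, sparsity $\Delta$ and overlap bound $\tau$, the answer depends on $\Lambda=\kappa\Delta\min\{1,\tau\Delta\}^2$. If $\Lambda$ is below an absolute constant, Hogwild!\ converges linearly under every schedule, up to an error floor that vanishes in the interpolation regime. If $\Lambda$ is above another constant, two threads can make it diverge almost surely for every step size. Sparse SVRG, in contrast, converges for all $\Lambda$, using $O((n+\kappa+n\Lambda)\log(1/\epsilon))$ component gradients. For large $\Lambda$, no choice of step size and epoch length improves this bound.
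\end{abstract}

\noindent\textbf{Keywords:} stochastic optimization, variance reduction, lock-free, lost updates, lower bounds

\section{Introduction}
Stochastic gradient descent (SGD) and its variance reduced form SVRG \citep{jz} are standard tools for large learning problems. On a multi-core machine they are commonly parallelized by letting all threads update one shared vector without locks \citep{recht,reddi,mania}. The statement $x_v\leftarrow x_v-\gamma g_v$ then consists of a load and a store. Unless a special instruction joins the two, any update that lands between them is lost.

Most analyses exclude this event. \citet{recht} introduced Hogwild!\ and analyzed it with atomic additions. \citet{mania} introduced KroMagnon, a sparse asynchronous SVRG, in the same model. \citet{leblond} improved the rates of both methods, and found experimentally that their asynchronous SAGA needs compare-and-swap to reach high accuracy. \citet{alistarh} allowed an adaptive scheduler but kept atomic additions, which they said appear necessary in general.

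A few papers allow overwriting. \citet{hsieh} gave a backward error analysis of non-atomic dual coordinate descent, assuming that it converges. \citet{zl} and \citet{zzl} described lost updates by random diagonal $0/1$ matrices. The latter proved convergence of Hogwild!\ and SVRG when these matrices have a fixed conditional mean and are independent of the sample. This assumption removes the bias caused by overwriting, although the sample determines which cells a thread writes and for how long. To our knowledge, it has remained open when these methods converge under arbitrary interleavings of loads and stores, and at what cost.

We answer this question for the problem
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where the $f_i$ are smooth and convex. Let $\kappa$ be the condition number, $\Delta$ the largest fraction of the $f_i$ that share a coordinate, and $\tau$ the overlap bound. Put
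\begin{equation}
\Lambda=\kappa\Delta\min\{1,\tau\Delta\}^2 .
\end{equation}
\begin{enumerate}
\item Hogwild!\ is stable under every schedule if $\Lambda\le2^{-13}$ (Theorem \ref{thm:sgd}), with an error floor of optimal order in $\Lambda$ (Theorem \ref{thm:floor}). If $\Lambda\ge2^{19}$, it can diverge for every step size on a consistent least squares problem (Theorem \ref{thm:div}). So a small step size, which cures delays, does not cure lost updates.
\item Sparse SVRG reaches relative accuracy $\epsilon$ with $O((n+\kappa+n\Lambda)\log(1/\epsilon))$ component gradients under every schedule (Theorem \ref{thm:svrg}). This is tight when $\Lambda\ge2^{19}$ (Theorem \ref{thm:lower}), and it is the usual serial bound otherwise.
\item These upper bounds use the order of \citet{leblond}, in which a thread reads before it samples. Implementations sample first, and the analysis of KroMagnon in that order is stated as open in their footnote 9, even with atomic additions. Theorem \ref{thm:sample} provides it for $\tau\Delta\le1/64$, with a logarithmic factor on the term $\kappa$.
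\end{enumerate}
Thus SVRG without atomic writes keeps its serial complexity, and hence its linear speedup, exactly when
\[
\min\{1,\tau\Delta\}=O\big((\Delta\min\{n,\kappa\})^{-1/2}\big).
\]
At the other extreme, for $\Delta=1/3$ and $\tau=1$, dropping atomic additions raises the leading factor from $n+\kappa$ to $n\kappa$, as for gradient descent.

Our starting point is the analysis of lock-free block coordinate descent by \citet{gu}. They represent partly visible updates by diagonal $0/1$ matrices without assuming a distribution for them. They then charge the error of the variance reduced gradient to the steps taken since the snapshot, and deduce that the expected objective decreases. Their argument follows idealized iterates that retain every write. We apply these two ideas to the real memory, where a masked update is lost for good. We also use the geometric epoch length of \citet{hofmann} and \citet{lei}, and the view of one SVRG epoch as one long gradient step \citep{az}.

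Section \ref{sec:pre} states the assumptions on $f$, and Section \ref{sec:alg} describes the algorithms and the memory model. Sections \ref{sec:conv} and \ref{sec:low} prove the upper and lower bounds. Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}
This section fixes the constants $L$, $\Delta$ and $\mu$, and records two standard inequalities.

\medskip\noindent\textbf{Smoothness and Sparsity:}
\begin{assumption}\label{a1}
Each $f_i$ is convex, has an $L$-Lipschitz gradient, and depends only on the coordinates in a set $S_i$.
\end{assumption}
Let $I_i$ be the coordinate projection onto $S_i$, and let $p_v>0$ be the fraction of the sets $S_i$ that contain $v$. Put $\Delta=\max_vp_v$, $P=\operatorname{diag}(p_v)$ and $\|w\|_P^2=\ip{w}{Pw}$. Averaging the quadratic upper bounds of the $f_i$ gives
\begin{equation}\label{descent}
f(x+w)\le f(x)+\ip{\nabla f(x)}{w}+\tfrac L2\|w\|_P^2 .
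\end{equation}
We also have $f_i(u)\ge f_i(x)+\ip{\nabla f_i(x)}{u-x}+\frac1{2L}\|\nabla f_i(x)-\nabla f_i(u)\|^2$ \citep[Theorem 2.1.5]{nesterov}. Together with the quadratic upper bound on $f_i(y)$, this gives, for all $x,y,u$,
\begin{equation}\label{three}
\ip{\nabla f_i(x)}{y-u}\ge f_i(y)-f_i(u)+\tfrac1{2L}\|\nabla f_i(x)-\nabla f_i(u)\|^2-\tfrac L2\|I_i(y-x)\|^2 .
\end{equation}

\noindent\textbf{Optimal Strong Convexity:} We use the following weakening of strong convexity \citep{lw}.
\begin{assumption}\label{a2}
The set $X^*$ of minimizers of $f$ is nonempty, and $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ for all $x$, where $\mu>0$.
\end{assumption}
Put $\kappa=L/\mu$. We assume that $f$ is not constant, so that \eqref{descent} gives $\kappa\Delta\ge1$. The noise level is $\nu^2=\sup_{x\in X^*}\frac1n\sum_i\|\nabla f_i(x)\|^2$.

\section{Algorithm}\label{sec:alg}
Both methods run in epochs separated by barriers. An epoch that starts at $\widetilde x$ uses the directions
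\begin{align*}
\text{Hogwild!:}\quad G_i(x)&=\nabla f_i(x),\\
\text{sparse SVRG:}\quad G_i(x)&=\nabla f_i(x)-\nabla f_i(\widetilde x)+I_iP^{-1}\nabla f(\widetilde x).
\end{align*}
The second is the KroMagnon direction of \citet{mania}. In both cases $G_i$ is supported on $S_i$, and $G_i-\nabla f_i$ is a constant vector whose average over $i$ is zero. Every thread repeats the following steps.
\begin{enumerate}
\item \textbf{Read:} Load the coordinates of $x$ one at a time, obtaining $\widehat x$.
\item \textbf{Draw:} Draw a coin that says ``stop'' with probability $1/(m+1)$, and an independent uniform index $i$.
\item \textbf{Compute:} Form $g=G_i(\widehat x)$.
\item \textbf{Update:} For each $v\in S_i$, load $r\leftarrow x_v$. Then, as a separate operation, store $x_v\leftarrow r-\gamma g_v$.
\end{enumerate}
All results also hold if the last step reuses $r=\widehat x_v$. We call this order \emph{read-first}. In the \emph{sample-first} order, steps 1 and 2 are exchanged and only $S_i$ is read.

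The first ``stop'' makes no update, and no draw takes place after it. Iterations that have already drawn are completed, and the resulting memory content $x^+$ starts the next epoch. The stop signal and the barrier are the only synchronization. Algorithm \ref{alg} summarizes the procedure.

\begin{algorithm}[h]
\caption{Hogwild!\ and sparse SVRG with plain loads and stores}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Initial point $x^0$, step size $\gamma$, mean epoch length $m$.
\FOR{$s=0,1,2,\dots$}
\STATE Set $\widetilde x\leftarrow x^s$. For SVRG, compute $\nabla f(\widetilde x)$ in parallel.
\STATE All threads repeat Read, Draw, Compute and Update until ``stop'' is drawn.
\STATE Wait for the pending iterations, and let $x^{s+1}$ be the content of the memory.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Within an epoch, we number the iterations $t=0,1,\dots$ in the order of their draws and write $i_t,\widehat x_t,g_t$. The stopping iteration has number $N$, so $\E N=m$.

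\begin{assumption}[Scheduler]\label{a3}
Memory is sequentially consistent. A scheduler that sees the entire past orders all loads, stores and draws. Each draw is independent of the past.
\end{assumption}
\begin{assumption}[Bounded overlap]\label{a4}
There is an integer $\tau\ge1$ such that iteration $t'$ finishes before iteration $t$ begins whenever $t>t'+\tau$.
\end{assumption}
Assumptions \ref{a1}--\ref{a4} are in force throughout. Nothing is assumed about which updates are lost.

\section{Convergence Analysis}\label{sec:conv}
This section proves the upper bounds (Theorems \ref{thm:svrg}--\ref{thm:sample}). We fix one epoch and condition on everything before it. We first define the objects used in the proofs.

\begin{enumerate}
\item \textbf{The cutoff $\sigma$.} Extend the draws to an infinite i.i.d.\ sequence, and let $\mathcal F_t$ be the history just before draw $t$. A \emph{cutoff} is a bounded random integer $\sigma$ such that $\{\sigma>t\}$ is determined by $i_0,\dots,i_{t-1}$ and
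\begin{equation}\label{cut}
\Pr\big(\sigma>t\mid (i_{t'})_{t'<t-\tau}\big)\in\{0\}\cup[\tfrac12,1]\qquad\text{for all }t.
\end{equation}
Constants are cutoffs, and only Theorem \ref{thm:sample} needs any other. In the \emph{cut epoch}, draw $\sigma$ and all later draws are cancelled, and pending iterations are completed. It has $M=\min\{N,\sigma\}$ updating iterations, so all its quantities are bounded. It agrees with the true epoch on $\mathcal E=\{N<\sigma\}$. Put $\pi=\Pr(\mathcal E)$.

If $\phi_t$ is $\mathcal F_t$-measurable, conditioning on coin $t$ gives $\E[\phi_t\mathbf 1_{t<M}]=m\E[\phi_t\mathbf 1_{N=t}\oE]$. Hence
\begin{equation}\label{geom}
\frac1m\E\sum_{t<M}\phi_t=\E[\phi_N\oE].
\end{equation}

\item \textbf{$y_t$ and $h_t$.} Let $y_t$ be the memory content just before draw $\max\{t-\tau,0\}$, and let $h_t=G_{i_t}(y_t)$.

\item \textbf{Clusters and $e_t$.} For a coordinate $v$, list the $t<M$ with $v\in S_{i_t}$, and split the list at each gap larger than $2\tau$. The pieces are the \emph{clusters} on $v$. For $t$ in such a cluster $C$, put
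\[
e_{t,v}=\sum_{t'\in C,\ t'<t}|g_{t',v}|\ \ \text{(read-first)},\qquad
e_{t,v}=\sum_{t'\in C\setminus\{t\},\ t'\le t+\tau}|g_{t',v}|\ \ \text{(sample-first)}.
\]
Put $e_{t,v}=0$ for $v\notin S_{i_t}$. In the sample-first order, $\chi\ge1$ denotes a deterministic bound on the cluster sizes of the cut epoch. In the read-first order we need no such bound, and we set $\chi=1$.

\item \textbf{$Q_t$.} This is the projection onto those $v\in S_{i_t}$ that also lie in $S_{i_{t'}}$ for some $t'\ne t$ in $[t-\tau,t+2\tau]$.

\item \textbf{Norm and parameters.} For a sequence $w=(w_t)$, put $\tn w^2=\frac1m\E\sum_{t<M}\|w_t\|^2$. We write $|w_t|$ for the entrywise absolute value, and
\[
H=\tn h,\qquad \rho=\tau\Delta,\qquad \alpha=\gamma L\chi,\qquad \ell=\gamma Lm .
\]
\end{enumerate}

Lemma \ref{lem:mask} locates the lost updates, and Lemma \ref{lem:int} bounds the interference between threads. They lead to an inequality for one epoch (Lemma \ref{lem:epoch}), from which we obtain the decrease of the expected objective for SVRG (Lemma \ref{lem:sparse}). Lemma \ref{lem:dense} treats large overlaps. In Lemmas \ref{lem:mask}--\ref{lem:sparse}, $x^+$ is the output of the cut epoch.

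\begin{lemma}\label{lem:mask}
There are diagonal $0/1$ matrices $B_t$ with $I-B_t\preceq Q_t$ such that $x^+=\widetilde x-\gamma\sum_{t<M}B_tg_t$. Moreover, the following hold.
\begin{enumerate}
\item[(a)] $\|I_{i_t}(\widehat x_t-y_t)\|\le\gamma\|e_t\|$, and hence $\|g_t-h_t\|\le\gamma L\|e_t\|$.
\item[(b)] On $\mathcal E$, if $C$ is the last cluster on $v$, then $|x^+_v-y_{N,v}|\le\gamma\sum_{t\in C}|g_{t,v}|$. The left side is zero unless such a cluster exists and $\max C\ge N-2\tau$.
\item[(c)] For every $u$, the difference $\|x^+-u\|^2-\|\widetilde x-u\|^2$ is at most
\[
\sum_{t<M}\Big(-2\gamma\ip{g_t}{y_t-u}+2\gamma\|Q_tg_t\|\,\|Q_t(y_t-u)\|+\gamma^2\|g_t\|^2+4\gamma^2\|g_t\|\,\|e_t\|\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By Assumption \ref{a4}, each cluster on $v$ finishes before the next begins. Fix a cluster $C$, and let $a$ be the value of cell $v$ once the earlier clusters have finished. From then until the first store of the next cluster, the cell holds a value of the form
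\begin{equation}\label{form}
a-\gamma\sum_{t'\in A}g_{t',v},
\end{equation}
where $A\subseteq C$ consists of iterations that have already stored to $v$, including the latest one. This follows by induction on the stores, since each store adds its own increment to an earlier value of this form.

Let $a'$ be the last of these values, and let $b_t\in\{0,1\}$ indicate whether $t$ belongs to its set $A$. Define $(B_t)_{vv}=b_t$, and let $(B_t)_{vv}=1$ for $v\notin S_{i_t}$. If $t\in C$ and $(Q_t)_{vv}=0$, then $t=\max C$ and all other members finish before $t$ begins. So $t$ stores last and $b_t=1$. This proves the first assertion.

For $t\in C$, the members of earlier clusters are smaller than $t-2\tau$, so they finish before iteration $t-\tau$ begins. Thus $y_{t,v}$ and $\widehat x_{t,v}$ both have the form \eqref{form}, with sets $A$ contained in the range of the sum defining $e_{t,v}$. Any two of $a$, $y_{t,v}$ and $\widehat x_{t,v}$ therefore differ by at most $\gamma e_{t,v}$, which gives (a).

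For the last cluster, $y_{N,v}$ and $x_v^+$ have the form \eqref{form} for the same reason. If $\max C<N-2\tau$, the cluster finishes before iteration $N-\tau$ begins. This gives (b).

For (c), drop the subscript $v$ and write
\begin{align*}
(a'-u)^2-(a-u)^2&=-2\gamma\sum_{t\in C}b_tg_t(a-u)+\gamma^2\Big(\sum_{t\in C}b_tg_t\Big)^2,\\
-b_tg_t(a-u)&=-g_t(y_t-u)+(1-b_t)g_t(y_t-u)+b_tg_t(y_t-a).
\end{align*}
We have $|y_t-a|\le\gamma e_t$ and $(\sum b_tg_t)^2\le\sum(g_t^2+2|g_t|e_t)$. Sum over all clusters and coordinates, and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:int}
Let $\rho\le1/64$ and $\alpha\le1/128$.
\begin{enumerate}
\item[(a)] If $w_t$ is a function of $(y_t,i_t)$, then $\tn{Qw}\le2\sqrt\rho\,\tn w$.
\item[(b)] $\tn e\le3\chi\sqrt\rho\,H$, \ $0.99H\le\tn g\le1.01H$, \ and \ $\tn{Qg}\le2.5\sqrt\rho\,H$.
\item[(c)] $\E[\|x^+-y_N\|^2\oE]\le9\gamma^2\chi^2\tau H^2$.
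\end{enumerate}
\end{lemma}
\begin{proof}
(a) Condition on $\mathcal F_{\max\{t-\tau,0\}}$, on $i_t$ and on $\{t<M\}$. This fixes $w_t$. A given $v$ lies in one of the next $2\tau$ supports with probability at most $2\rho$. It lies in one of the previous $\tau$ supports with probability at most $2\rho$, because by \eqref{cut} the condition $\sigma>t$ at most doubles the union bound $\rho$. Now sum over $v$ and $t$.

(b) Consider the read-first order. The first member of a cluster has $e_{t,v}=0$. The successor of a member $t$ has the entry $e_{t,v}+|g_{t,v}|$, which is known right after draw $t$. At that moment a successor exists with probability at most $2\rho$. With Lemma \ref{lem:mask}(a), we get
\[
\tn e\le\sqrt{2\rho}\,(\tn e+\tn g)\le\sqrt{2\rho}\,\big(H+(1+\alpha)\tn e\big).
\]

Consider the sample-first order, and let $t'$ occur in the sum defining $e_{t,v}$. Either $t'<t$, so that $t'$ has a successor within distance $2\tau$, or $t<t'\le t+\tau$. In both cases $(Q_{t'})_{vv}=1$. Hence $\sum_{t\in C}e_{t,v}^2\le\chi^2\sum_{t\in C}(Q_tg_t)_v^2$, and (a) gives
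\[
\tn e\le\chi\tn{Qg}\le2\chi\sqrt\rho\,H+\alpha\tn e .
\]

Either display yields $\tn e\le3\chi\sqrt\rho\,H$. Thus $\tn{g-h}\le3\alpha\sqrt\rho\,H$, and the other two claims follow from this and (a).

(c) In the read-first order, Lemma \ref{lem:mask}(b) shows that on $\mathcal E$,
\[
\|x^+-y_N\|^2\le\gamma^2\sum_{t<M}\big\|e_t+|g_t|\big\|^2\,\mathbf 1_{N\le t+2\tau}.
\]
Right after a draw $t<M$, the indicator has conditional mean at most $2\tau/(m+1)$. So the expectation is at most $2\tau\gamma^2(\tn e+\tn g)^2\le4\tau\gamma^2H^2$.

In the sample-first order, work on $\mathcal E$ and put $W=2\tau\chi$ and $\|w\|_\circ^2=\sum_{t<N}2^{-(N-t)/W}\|w_t\|^2$. The weights vary by a factor of at most $2$ within a cluster, so $\|e\|_\circ\le\sqrt2\,\chi\|g\|_\circ$. Then $\|g\|_\circ\le\|h\|_\circ+\sqrt2\,\alpha\|g\|_\circ$, whence $\|g\|_\circ^2\le1.1\|h\|_\circ^2$. The clusters that matter in Lemma \ref{lem:mask}(b) lie in $[N-W,N)$. Therefore
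\[
\|x^+-y_N\|^2\le2\gamma^2\chi\|g\|_\circ^2\le2.2\,\gamma^2\chi\|h\|_\circ^2 .
\]
Since $h_t$ is known right after draw $t$,
\[
\E[\|h\|_\circ^2\oE]\le mH^2\sum_{j\ge1}\frac{2^{-j/W}}{m+1}\le\frac{WH^2}{\ln2}.
\]
The claim follows from $4.4/\ln2<9$.
\end{proof}

The next two lemmas assume
\begin{equation}\label{cond}
\alpha\le\frac1{128},\qquad \frac1\Delta\le\ell\le\frac{2^{-12}}{\tau^2\Delta^3}.
\end{equation}
These conditions imply $\rho\le1/64$ and $\beta:=2\alpha+25\,\ell\tau^2\Delta^3\le1/40$.

\begin{lemma}\label{lem:epoch}
Assume \eqref{cond}. For both methods and every fixed $u$, writing $G(u)$ for the sequence $(G_{i_t}(u))$,
\begin{equation}\label{epoch}
\E\big[(f(x^+)-f(u))\oE\big]+\frac1{2L}\tn{g-G(u)}^2\le\frac{L\|\widetilde x-u\|^2}{2\ell}+\frac{\beta H^2}{L}.
\end{equation}
\end{lemma}
\begin{proof}
Put $D=\E\|x^+-u\|^2$. Taking expectations in Lemma \ref{lem:mask}(c) gives
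\begin{equation}\label{e1}
\frac{D-\|\widetilde x-u\|^2}{2\gamma m}\le
-\underbrace{\frac1m\E\sum_{t<M}\ip{g_t}{y_t-u}}_{T_1}
+\underbrace{\tn{Qg}\,\tn{Q(y-u)}}_{T_2}
+\underbrace{\frac\gamma2\tn g^2+2\gamma\tn g\,\tn e}_{T_3}.
\end{equation}
The index $i_t$ is independent of $(y_t,\mathbf 1_{t<M})$, so the part $G_{i_t}-\nabla f_{i_t}$ of $g_t$ contributes nothing to $T_1$. Apply \eqref{three} with $x=\widehat x_t$ and $y=y_t$. By \eqref{geom} and Lemmas \ref{lem:mask}(a) and \ref{lem:int}(b),
\[
T_1\ge\E\big[(f(y_N)-f(u))\oE\big]+\frac1{2L}\tn{g-G(u)}^2-4.5\,\alpha^2\rho\,\frac{H^2}L .
\]

The term $T_2$ is the cost of the lost updates. Let $R^2=\E[\|y_N-u\|^2\oE]$. Lemma \ref{lem:int}(a) with $w_t=I_{i_t}(y_t-u)$, together with \eqref{geom}, gives $\tn{Q(y-u)}\le2\sqrt{\rho\Delta}\,R$. Lemma \ref{lem:int}(c) gives $R^2\le2D+18\gamma^2\chi^2\tau H^2$. Since $\tau/\ell\le\rho$,
\[
T_2\le5\rho\sqrt\Delta\,HR\le\frac{R^2}{4\gamma m}+25\gamma m\rho^2\Delta H^2
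\le\frac{D}{2\gamma m}+\big(4.5\,\alpha^2\rho+25\,\ell\tau^2\Delta^3\big)\frac{H^2}L .
\]
Lemma \ref{lem:int}(b) also gives $T_3\le(0.52\,\alpha+6.06\,\alpha\sqrt\rho)H^2/L$.

It remains to replace $y_N$ by $x^+$. Cauchy--Schwarz in each coordinate gives $\|\nabla f(y)\|^2\le\frac\Delta n\sum_i\|G_i(y)\|^2$. Hence $\E[\|\nabla f(y_N)\|^2\oE]\le\Delta H^2$ by \eqref{geom}. From \eqref{descent} and Lemma \ref{lem:int}(c),
\[
\E\big[(f(x^+)-f(y_N))\oE\big]\le(3\alpha\sqrt\rho+4.5\,\alpha^2\rho)\frac{H^2}L .
\]
Substitute these bounds into \eqref{e1}. The terms in $D$ cancel, and $0.52\alpha+9.06\alpha\sqrt\rho+13.5\alpha^2\rho\le2\alpha$.
\end{proof}

Condition \eqref{cond} can force epochs much shorter than $\kappa$. We must therefore bound $H^2$ by the progress made within the epoch, since the usual bound by the optimality gap is too weak. For this we require
\begin{equation}\label{pad}
p_v\ge1/\ell\qquad\text{for all }v .
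\end{equation}
This can always be arranged before the run, by adding each rarer coordinate to further sets $S_i$ until it lies in $\lceil n/\ell\rceil$ of them. Since $\ell\ge1/\Delta$, this leaves $\Delta$ unchanged. It needs no extra gradients, and it adds at most $dm/\ell=d/(\gamma L)$ expected coordinate updates per epoch.

\begin{lemma}\label{lem:sparse}
For sparse SVRG, assume \eqref{cond}, \eqref{pad}, $\ell\le\kappa$ and $\pi\ge0.9$. Then
\[
\E\big[(f(x^+)-f^*)\oE\big]\le\Big(1-\frac{\ell}{10\kappa}\Big)(f(\widetilde x)-f^*).
\]
\end{lemma}
\begin{proof}
Put $b=\nabla f(\widetilde x)$, $V=\sum_vb_v^2/p_v$ and $\Gamma=\E[(f(\widetilde x)-f(x^+))\oE]$. Then $\tn{G(\widetilde x)}^2=\pi V$, so
\[
\tn{g-G(\widetilde x)}^2\ge\tfrac12\tn g^2-V\ge0.49H^2-V .
\]
Taking $u=\widetilde x$ in \eqref{epoch} gives
\begin{equation}\label{s1}
(0.245-\beta)H^2\le L\Gamma+V/2 .
\end{equation}
Next take $u=\widetilde x-P^{-1}b/(2L)$. By \eqref{descent}, $f(\widetilde x)-f(u)\ge3V/(8L)$. By \eqref{pad}, $L\|\widetilde x-u\|^2/(2\ell)\le V/(8L)$. As $\pi\ge0.9$, \eqref{epoch} gives
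\begin{equation}\label{s2}
V\le5L\Gamma+5\beta H^2 .
\end{equation}
Combining \eqref{s1} and \eqref{s2}, we get $(0.245-3.5\beta)H^2\le3.5L\Gamma$. Since $\beta\le1/40$, it follows that $\beta H^2\le L\Gamma$. So, for every $u$, \eqref{epoch} implies
\[
2\Gamma\ge\pi\big(f(\widetilde x)-f(u)\big)-\frac{L\|\widetilde x-u\|^2}{2\ell}.
\]
Let $x^*$ be the minimizer nearest to $\widetilde x$, and let $\delta=f(\widetilde x)-f^*$. Take $u=\widetilde x+c(x^*-\widetilde x)$ with $c=\pi\ell/(2\kappa)\le1$. Convexity and Assumption \ref{a2} give
\[
2\Gamma\ge\Big(\pi c-\frac{c^2\kappa}\ell\Big)\delta=\frac{\pi^2\ell}{4\kappa}\,\delta\ge\frac{\ell}{5\kappa}\,\delta .
\]
The quantity to be bounded equals $\pi\delta-\Gamma$, so the lemma follows.
\end{proof}

\begin{lemma}\label{lem:dense}
For read-first sparse SVRG with $\gamma=1/(128L)$, $m=1/\Delta$ and any $\tau$, the true epoch satisfies
\[
\E f(x^+)-f^*\le\Big(1-\frac\ell{16\kappa}\Big)(f(\widetilde x)-f^*).
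\]
\end{lemma}
\begin{proof}
Write $g_t=\xi_t+I_{i_t}P^{-1}b$, where $b=\nabla f(\widetilde x)$ and $\xi_t=\nabla f_{i_t}(\widehat x_t)-\nabla f_{i_t}(\widetilde x)$. Let $U_t=\sum_{t'<t}|g_{t'}|$, which is $\mathcal F_t$-measurable. By \eqref{form}, $|\widehat x_t-\widetilde x|\le\gamma U_t$ entrywise, so $\|\xi_t\|\le\alpha\|I_{i_t}U_t\|$.

Take a constant cutoff, and put $Y=\E\|U_M\|_P^2$ and $Z=\E\sum_{t<M}\|g_t\|_P^2$. By \eqref{geom}, $\E\sum_{t<M}\|U_t\|_P^2\le mY$. Since $m\Delta=1$, we obtain
\[
\Delta\,\E\sum_{t<M}\|\xi_t\|^2\le\alpha^2Y,\qquad Z\le2\alpha^2Y+2m\|b\|^2,
\]
\[
Y=Z+2\E\sum_{t<M}\ip{I_{i_t}U_t}{P|g_t|}\le Z+2\sqrt{YZ}.
\]
Thus $Y\le6Z$, and so $Y\le13m\|b\|^2$. By monotone convergence, these bounds also hold without the cutoff.

Let $n_v$ be the number of increments that survive in $x_v^+$. The last store always survives, so $n_v\ge1$ if $v$ is drawn before the stop. Hence $\E n_v\ge mp_v/(1+mp_v)\ge mp_v/2$. From \eqref{descent} and $|b_v\xi_{t,v}|\le b_v^2/(2p_v)+\Delta\xi_{t,v}^2/2$,
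\[
f(x^+)\le f(\widetilde x)-\frac\gamma2\sum_v\frac{n_vb_v^2}{p_v}+\frac{\gamma\Delta}2\sum_{t<N}\|\xi_t\|^2+\frac{\gamma\alpha}2\|U_N\|_P^2 .
\]
The expected decrease is therefore at least
\[
\gamma m\|b\|^2\big(\tfrac14-6.5(\alpha^2+\alpha)\big)\ge\gamma m\|b\|^2/8 .
\]
Convexity and Assumption \ref{a2} give $\|b\|^2\ge\frac\mu2(f(\widetilde x)-f^*)$. Finally, $\gamma m\mu=\ell/\kappa$.
\end{proof}

\begin{theorem}\label{thm:svrg}
Run read-first sparse SVRG with $\gamma=1/(128L)$. If $\tau\Delta\le1/64$, take $m=128\kappa/\max\{1,2^{12}\Lambda\}$ and arrange \eqref{pad}. Otherwise take $m=1/\Delta$. Then, under every schedule,
\[
\E f(x^s)-f^*\le\Big(1-\frac{\ell}{16\kappa}\Big)^s(f(x^0)-f^*).
\]
Hence relative accuracy $\epsilon\le1/2$ costs $O((n+\kappa+n\Lambda)\log(1/\epsilon))$ component gradients in expectation.
\end{theorem}
\begin{proof}
In the first case $\ell=\min\{\kappa,2^{-12}/(\tau^2\Delta^3)\}$, which satisfies \eqref{cond}. Apply Lemma \ref{lem:sparse} with constant cutoffs $\sigma\to\infty$, and use monotone convergence. In the second case apply Lemma \ref{lem:dense}. In both cases $\kappa/\ell=O(1+\Lambda)$ and $m\kappa/\ell=128\kappa$. An epoch costs $n+2m$ gradients in expectation, which gives the complexity.
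\end{proof}

\begin{theorem}\label{thm:sgd}
Let $\Lambda\le2^{-13}$. Run read-first Hogwild!\ with $\gamma\le1/(128L)$ and $m=2/(\gamma\mu)$. Then, under every schedule,
\[
\E f(x^s)-f^*\le2^{-s}(f(x^0)-f^*)+(12\alpha+300\Lambda)\frac{\nu^2}L,\qquad\alpha=\gamma L .
\]
\end{theorem}
\begin{proof}
Since $\kappa\Delta\ge1$, we have $\tau\Delta<1$ and $\Lambda=\kappa\tau^2\Delta^3$. So $\ell=2\kappa$ satisfies \eqref{cond}, with $\beta=2\alpha+50\Lambda$. Let $u$ be the minimizer nearest to $\widetilde x$. Lemma \ref{lem:int}(b) gives $H^2\le3\tn{g-G(u)}^2+3\nu^2$. As $3\beta\le1/2$, inequality \eqref{epoch} and Assumption \ref{a2} yield
\begin{equation}\label{sgdstep}
\E\big[(f(x^+)-f^*)\oE\big]\le\tfrac12(f(\widetilde x)-f^*)+3\beta\nu^2/L .
\end{equation}
Let the constant cutoff tend to infinity, and iterate over the epochs.
\end{proof}

\begin{theorem}\label{thm:sample}
Consider $s$ sample-first epochs with $\tau\Delta\le1/64$. Let $0<\zeta\le1/10$ and $T=\lceil(m+1)\ln(2s/\zeta)\rceil$. Suppose that an integer $\chi\ge2$ satisfies
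\[
Td\,(2\tau\Delta)^{\chi-1}\le\frac\zeta{4s},\qquad \gamma\le\frac1{128L\chi}.
\]
Then there is an event $\mathcal G$ with $\Pr(\mathcal G)\ge1-\zeta$ such that $\E[(f(x^s)-f^*)\mathbf 1_{\mathcal G}]$ obeys
\begin{enumerate}
\item[(a)] the bound of Theorem \ref{thm:svrg}, for sparse SVRG with $\ell=\kappa/\max\{1,2^{12}\Lambda\}$ and \eqref{pad};
\item[(b)] the bound of Theorem \ref{thm:sgd} with $\alpha=\gamma L\chi$, for Hogwild!\ with $\ell=2\kappa$ and $\Lambda\le2^{-13}$.
\end{enumerate}
With $\gamma=1/(128L\chi)$, one can take $\chi=O(\log(d\kappa s/\zeta))$. The cost of SVRG is then $O((n+\chi\kappa+n\Lambda)\log(1/\epsilon))$.
\end{theorem}
\begin{proof}
Fix an epoch. Let $\mathcal B$ be the event that the supports of $i_0,\dots,i_{T-1}$ form a cluster with at least $\chi$ members. A union bound over the coordinate, the first member and the gaps gives $\Pr(\mathcal B)\le Td(2\rho)^{\chi-1}$. Put $q_j=\Pr(\mathcal B\mid(i_t)_{t<j})$, so that $q_j=\Pr(\mathcal B)$ for $j\le0$. Let $\sigma$ be the first $t\ge0$ at which one of the following holds:
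\[
t=T;\qquad q_{t-\tau}>\tfrac12;\qquad i_0,\dots,i_{t-1}\text{ form a cluster with $\chi$ members}.
\]
The clusters of the cut epoch then have at most $\chi$ members.

To verify \eqref{cut} for $t<T$, condition on $(i_{t'})_{t'<t-\tau}$. If $q_j>1/2$ for some $j\le t-\tau$, then $\sigma\le t$. Otherwise $\sigma>t$ holds outside $\mathcal B$, and so has conditional probability at least $1-q_{t-\tau}\ge1/2$.

If $\sigma<T$, then $\max_jq_j>1/2$. By Doob's maximal inequality, this has probability at most $2\Pr(\mathcal B)\le\zeta/(2s)$. Also $\Pr(N\ge T)\le\zeta/(2s)$. Hence $\pi\ge1-\zeta/s$. Let $\mathcal G$ be the event that $\mathcal E$ holds in all $s$ epochs, and iterate Lemma \ref{lem:sparse} or \eqref{sgdstep}. The last assertions follow from $2\rho\le1/32$ and $m=128\chi\ell$.
\end{proof}

\section{Lower Bound Analysis}\label{sec:low}
This section shows that the dependence on $\Lambda$ is necessary. We use two threads and a schedule that looks only at the draws, never at the stored values. It applies to both orders of reading and sampling.

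Let $\Delta=1/k$ for an integer $k\ge3$, and let $n$ be a multiple of $2k$. Replacing $\tau$ by $\min\{\tau,k\}$ leaves $\Lambda$ unchanged, so we assume $\rho=\tau\Delta\le1$. Put $\lambda=2^{-8}\rho$ and $\theta=1-\lambda$.

\begin{enumerate}
\item \textbf{The problem.} Assume $\Lambda\ge2^{19}$. Write $z=(x_1,x_2)$, $a_1=(1,-\theta)$, $a_2=(-\theta,1)$ and $r_j=\ip{a_j}{z}$. Split the indices into $k$ equal groups, and split group 1 equally into types $j=1,2$. Set
\[
f_i=\frac L8r_j^2\ \ (\text{group 1, type }j),\qquad
f_i=\frac\mu{2\Delta}x_3^2\ \ (\text{group 2}),\qquad
f_i=\frac L2x_{q+1}^2\ \ (\text{group }q\ge3).
\]
Every $f_i$ is $L$-smooth, every $p_v$ equals $\Delta$, and $f^*=\nu=0$. Group 1 contributes $F(z)=\frac{L\Delta}{16}(r_1^2+r_2^2)$ to $f$. The least eigenvalue of $\nabla^2F$ is $L\Delta\lambda^2/8=2^{-19}\Lambda\mu$, so $f$ is $\mu$-strongly convex. With $\Sigma(z)=z_1+z_2$ we have $r_1+r_2=\lambda\Sigma(z)$. Hence
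\begin{equation}\label{F}
F(z)\ge\frac{L\Delta\lambda^2}{32}\,\Sigma(z)^2,\qquad\text{with equality if }z_1=z_2 .
\end{equation}
Choose $x^0$ so that $z^0$ is a positive multiple of $(1,1)$, groups $1,2,3$ each contribute $1$ to $f(x^0)$, and the other groups contribute $0$.

\item \textbf{The schedule.} Split each epoch into \emph{windows} of $\tau+1$ draws, the last of which ends at the stop. Call the other windows \emph{complete}. Iterations run one at a time, with one exception. The first group 1 iteration of a window is suspended just before its Update step, and the other thread continues.

If a second group 1 iteration is drawn in the window, the two update together: for $v=1$ and then $v=2$, both load $x_v$ and then both store it. If their types differ, type 2 stores last to $x_1$ and type 1 stores last to $x_2$. If no second one is drawn, the suspended iteration finishes at the end of the window. Assumption \ref{a4} holds because different windows do not overlap.

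\item \textbf{Window statistics.} Let $K$ count the group 1 iterations of a window, and put $\bar K=(\tau+1)\Delta\le4/3$, so that $\E K\le\bar K$. Let $X$ be the event that the window is complete, $K=2$, and the two types differ. Since $(1-1/k)^{k-1}\ge1/\mathrm e$,
\begin{equation}\label{X}
\Pr(X\mid\text{complete})=\frac12\binom{\tau+1}2\Delta^2(1-\Delta)^{\tau-1}\ge\frac{\bar K\rho}{11}.
\end{equation}
\end{enumerate}

The mechanism is a difference of scales. An intact step reduces $\Sigma$ by a relative amount of order at most $\gamma L\lambda^2$, whereas a collision of different types increases it by a relative amount of order $\gamma L\lambda$.

\begin{lemma}\label{lem:window}
Let $\gamma\le2/L$ and $\eta=\gamma L/4$. Under Hogwild!, each step acts linearly on $z$ and preserves the cone $\mathcal C=\{z:r_1,r_2\ge0\}$. On $\mathcal C$, a window multiplies $\Sigma$ by at least $\Phi$, where $\Phi=1+\eta\theta\lambda$ on $X$ and $\Phi=(1-\eta\lambda^2)^K$ otherwise.
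\end{lemma}
\begin{proof}
A lone iteration of type $j$ maps $z$ to $z-\eta r_ja_j$. So does a colliding pair of type $j$, because both threads store the same values. This sends $r_j$ to $(1-\eta(1+\theta^2))r_j$ and adds $2\eta\theta r_j$ to the other residual. As $\eta\le1/2$, it preserves $\mathcal C$. On $\mathcal C$ it changes $\Sigma$ to $\Sigma-\eta\lambda r_j\ge(1-\eta\lambda^2)\Sigma$.

A colliding pair of different types maps $z$ to $z+\eta\theta(r_2,r_1)$. This sends $r_1$ to $(1-\eta\theta^2)r_1+\eta\theta r_2$, and symmetrically for $r_2$. It preserves $\mathcal C$ and multiplies $\Sigma$ by exactly $1+\eta\theta\lambda$.
\end{proof}

\begin{theorem}\label{thm:div}
Let $\Lambda\ge2^{19}$. On the above problem and schedule, Hogwild!\ satisfies $f(x^s)\to\infty$ almost surely, for every $\gamma>0$ and every $m\ge\tau$.
\end{theorem}
\begin{proof}
If $\gamma>2/L$, each group 3 iteration multiplies $|x_4|$ by $\gamma L-1>1$. So let $\gamma\le2/L$. The windows of the whole run are i.i.d., and each is complete with probability $(m/(m+1))^{\tau+1}\ge1/4$. We have $\ln(1+\eta\theta\lambda)\ge\eta\lambda/2$ and $\ln(1-\eta\lambda^2)\ge-2\eta\lambda^2$. By \eqref{X},
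\[
\E\ln\Phi\ge\frac{\bar K\rho}{44}\cdot\frac{\eta\lambda}2-2\eta\lambda^2\bar K
=\eta\lambda\bar K\rho\Big(\frac1{88}-\frac1{128}\Big)>0 .
\]
Since $z^0\in\mathcal C$, Lemma \ref{lem:window} and the strong law of large numbers give $\Sigma(z^s)\to\infty$. Now apply \eqref{F}.
\end{proof}

The same proof applies when there are no barriers, since every window is then complete.

\begin{theorem}\label{thm:lower}
Let $\Lambda\ge2^{19}$ and $\epsilon<1/3$. Run sparse SVRG on the above problem and schedule with any $\gamma,m>0$. If $\E f(x^s)\le\epsilon f(x^0)$, then the expected number of component gradients is at least
\[
s(n+m)\ge\Big(2^{-25}n\Lambda+\frac\kappa8\Big)\ln\frac1{3\epsilon}.
\]
This also holds if every epoch has exactly $m$ iterations.
\end{theorem}
\begin{proof}
The hypothesis says $\E f(x^s)\le3\epsilon<1$. Outside group 1 we have $G_i=\nabla f_i$. If $\gamma>2/L$, then $|x_4|$ never decreases and $f(x^s)\ge1$. So $\gamma\le2/L$, and $m\ge\ell/2$.

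We claim that $\ell<2^{23}\kappa/\Lambda$. Suppose not. Then $m\ge2^{22}\tau/\rho^3\ge2\tau$. An epoch acts on $z$ by a random linear map that is independent of its starting point $\widetilde z$. Write
\[
\Sigma(z^+)=\psi\,\Sigma(\widetilde z)+\psi'\,(\widetilde z_1-\widetilde z_2).
\]
Exchanging the two types and the two coordinates shows that $(\psi,\psi')$ and $(\psi,-\psi')$ have the same law. Therefore
\begin{equation}\label{sym}
\E[\Sigma(z^+)^2\mid\widetilde z]\ge\E[\psi^2]\,\Sigma(\widetilde z)^2 ,
\end{equation}
where infinite values are allowed.

To estimate $\psi$, take $\widetilde z=(1,1)$ and follow $w=\widetilde z-z$ from $w=0$. Each step applies the corresponding linear map of Lemma \ref{lem:window} to $w$, and adds
\[
\tfrac\eta2(a_1a_1^\top+a_2a_2^\top)\widetilde z=\tfrac{\eta\lambda^2}2(1,1)\in\mathcal C .
\]
So $w$ stays in $\mathcal C$, and a window takes $\Sigma(w)$ to at least $\Phi\,\Sigma(w)+\eta\lambda^2\mathbf 1_{K\ge1}$.

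Condition on $N$. In each of the $\lfloor N/(\tau+1)\rfloor$ complete windows,
\[
\E\Phi\ge1-\eta\lambda^2\bar K+\eta\theta\lambda\bar K\rho/11\ge1,\qquad
\Pr(K\ge1)\ge1-\mathrm e^{-\bar K}\ge\bar K/2 .
\]
In the last window, $\E\Phi\ge1-\eta\lambda^2\bar K\ge1/2$. Averaging over $N$, the final value $w^+$ satisfies
\[
\E\Sigma(w^+)\ge\frac{\eta\lambda^2\bar K}4\cdot\frac{m-\tau}{\tau+1}\ge\frac{\ell\Delta\lambda^2}{32}=2^{-21}\frac{\ell\Lambda}\kappa\ge4 .
\]
As $\psi=1-\Sigma(w^+)/2$, we get $\E\psi^2\ge1$. Then \eqref{sym} and \eqref{F} give $\E F(z^s)\ge F(z^0)=1$. This contradiction proves the claim.

Finally, each iteration multiplies the mean of $x_3$ by $1-\gamma\mu$, and $\gamma\mu\le1/2$. By Jensen's inequality, an epoch multiplies this mean by
\[
\E(1-\gamma\mu)^N\ge(1-\gamma\mu)^m\ge\mathrm e^{-2\ell/\kappa}.
\]
Hence $3\epsilon\ge\E f(x^s)\ge\mathrm e^{-4s\ell/\kappa}$, that is, $s\ge\frac\kappa{4\ell}\ln\frac1{3\epsilon}$. Combine this with $\ell<2^{23}\kappa/\Lambda$ and $m\ge\ell/2$.
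\end{proof}

The last result shows that the term $\Lambda\nu^2/L$ in Theorem \ref{thm:sgd} persists however small the step size is.

\begin{theorem}\label{thm:floor}
Let $\Lambda\le2^{-13}$. There is a problem with $\nu>0$ and a two-thread schedule on which Hogwild!, with any parameters allowed in Theorem \ref{thm:sgd}, has $\E f(x^s)-f^*\ge2^{-15}\Lambda\nu^2/L$ for all $s\ge1$.
\end{theorem}
\begin{proof}
Remove the coordinate $x_2$, and let the two types in group 1 be $\frac\mu{2\Delta}(x_1-1)^2$ and $\frac\mu{2\Delta}(x_1+1)^2$. The minimizer is $0$, and $\nu^2=\mu^2/\Delta$. Start from $0$ and use the same schedule, with the first type storing last in a mixed pair.

A step is now $x_1\leftarrow(1-\eta)x_1+\eta\xi$, where $\eta=\gamma\mu/\Delta\le1/128$ and $\xi=\pm1$. Given the positions of the group 1 draws, $\E\xi=0$ for a lone iteration and $\E\xi=1/2$ for a pair. So $\E x_1$ stays nonnegative. Condition on $N$. By \eqref{X}, a complete window takes $\E x_1$ to at least
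\[
(1-\eta\bar K)\E x_1+\eta\bar K\rho/11 ,
\]
and the last window at worst halves it.

We have $m=2/(\gamma\mu)\ge256\kappa\ge256\tau$, so $\Pr(N\ge m/2)\ge1/2$. On this event there are $J\ge m/(4(\tau+1))$ complete windows, and $\eta\bar KJ\ge1/2$. Thus, after every epoch,
\[
\E x_1\ge\frac14\cdot\frac\rho{11}\,(1-\mathrm e^{-1/2})\ge\frac\rho{128}.
\]
It follows that $\E f(x^s)-f^*\ge\frac\mu2(\E x_1)^2\ge2^{-15}\mu\rho^2=2^{-15}\Lambda\nu^2/L$.
\end{proof}

\section{Conclusion}\label{sec:concl}
We have determined, up to absolute constants, the effect of replacing atomic additions by plain loads and stores in Hogwild!\ and sparse SVRG. Hogwild!\ tolerates every schedule only while $\Lambda=\kappa\Delta\min\{1,\tau\Delta\}^2$ is bounded. Variance reduction restores linear convergence for every $\Lambda$, at the price of $\Theta(\Lambda)$ full gradients per constant-factor reduction of the error when $\Lambda$ is large. The lower bounds concern these two methods with constant parameters, and do not rule out other algorithms built from loads and stores. We have not determined whether the logarithmic factor in Theorem \ref{thm:sample} is necessary.

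\end{document}
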